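\documentclass[leqno,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{defn}[equation]{Definition}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\pfof}[1]{\noindent{\bf Proof of #1\ \ }}
\newcommand{\finpf}{\hfill{$\Box$}\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\eg}{\overline{\nabla}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Conservative fields are Clarke subdifferentials\\ in one more variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conservative fields enlarge the Clarke subdifferential to account for the output of automatic differentiation. We show that one extra variable makes the enlargement unnecessary. The convex hull of any conservative field is exactly the Clarke subdifferential, along a hyperplane, of a path differentiable function, and that function is semi-algebraic (or tame) when the data are. Convergence theorems for the subgradient method on such functions therefore apply unchanged to automatic differentiation. We also determine which spurious gradients tame smoothing can create: conservativity and connectedness are the only constraints, if and only if the exponential function is available.
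\end{abstract}

\section{Introduction}
Automatic differentiation treats a nonsmooth program as though it were smooth, and the vector it returns need not be a subgradient. The expression $x - x^+ + (-x)^+$ vanishes identically, but under the usual convention that $x^+ = \max\{0,x\}$ has derivative zero at the origin, its computed derivative there is one \cite{BP-ad}. Closing the graph of the computed derivative gives the set-valued mapping
\[
G(x) ~=~ \left\{
\begin{array}{ll}
\{0\} & (x \ne 0) \\
\{0,1\} & (x=0).
\end{array}
\right.
\]
Now consider the function of two variables
\[
F(x,t) ~=~ \max\big\{ -t^2 ,\, \min\{x,t^2\} \big\}.
\]
It vanishes on the axis $t=0$, its gradient is $(1,0)$ or $(0,\pm 2t)$, and the limits of its gradients at the point $(x,0)$ form precisely the set $G(x) \times \{0\}$. The spurious derivative is thus a true Clarke subgradient, of a function with one more variable. We show that this always happens.

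The accepted model for such derivatives is the {\em conservative field} of Bolte and Pauwels \cite{BP}: a closed set-valued mapping that obeys the chain rule along every absolutely continuous curve. Since conservative fields may exceed the Clarke subdifferential $\partial f$, results first proved for the latter, like the Sard theorem of \cite{BDLS} and the convergence theory of \cite{DDKL}, were proved again for the former in \cite{BP}. Lewis and Tian \cite{LT} asked how different the two notions really are. They showed that the semi-algebraic conservative fields for $f$ are the closed, locally bounded, nonempty-valued selections of $\partial f$ plus the normal spaces of a stratification. Davis and Drusvyatskiy \cite{DD} characterized the same class by semismoothness. Both descriptions need semi-algebraic or, more generally, tame data, although natural conservative fields occur beyond that setting \cite{Traore}.

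Our main result is an exact representation that needs no such assumption. For every conservative field $G$ for a function $f$ on $\Rn$, we construct a path differentiable extension $F$ of $f$ to $\R^{n+1}$ satisfying
\begin{equation} \label{main}
\partial F(x,0) ~=~ \conv G(x) \times \{0\} \qquad (x \in \Rn).
\end{equation}
Before convex hulls are taken, the limiting gradients of $F$ recover $G$ itself. When $f$ and $G$ are semi-algebraic or tame, so is $F$. A descent method driven by automatic differentiation is therefore literally a Clarke subgradient method, running on an invariant hyperplane.

Reading $t$ as a parameter leads to a second question. Smoothing methods \cite{Chen} replace $f$ by smooth approximations, and what they certify depends on the set of limits of the approximating gradients, an object going back to Warga's derivate containers \cite{Warga}. Czarnecki and Rifford \cite{CR} constructed a sequence of smooth functions for which this set is exactly $\partial f$. Schechtman \cite{Sch} proved that, for tame families with locally bounded gradients, it is always a conservative field. We prove the converse: every tame conservative field is the gradient limit of a tame family of locally Lipschitz functions, and of smooth functions if its values are convex. When the exponential function is allowed, the limits of smooth families that contain $\partial f$ are exactly the conservative fields that contain $\partial f$ and have connected values, and for Clarke regular $f$ there are no other limits. Without the exponential function this characterization fails.

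The problem of prescribing a single set of gradients, with no tameness, has been studied for smooth bump functions \cite{BFKL} and for the Clarke Jacobian at one point \cite{BF}. Our general construction is in a similar spirit, and uses infinitely many small bumps. Tameness forbids that, so a whole continuum of gradients must instead be produced by one formula. The normal structure described in \cite{BP,LT} is what makes this possible.

\section{Lifting conservative fields}
An {\em operator} on $\Rn$ is a set-valued mapping $G \colon \Rn \rightrightarrows \Rn$. It is {\em closed} if its graph $\gph G$ is closed, and {\em locally bounded} if it maps bounded sets to bounded sets. Inclusions between operators are understood pointwise. We write $B$ for the closed unit ball, and call continuously differentiable functions {\em smooth}. The median $\med\{h_1,h_2,h_3\}$ of three locally Lipschitz functions is locally Lipschitz, and at almost every point its gradient is one of the $\nabla h_i$.

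\begin{defn}
{\rm
A closed, locally bounded operator $G$ with nonempty values is a {\em conservative field} for a locally Lipschitz function $f \colon \Rn \to \R$ if, along each absolutely continuous curve $x \colon [0,1] \to \Rn$, at almost every time $\tau$, we have
\[
(f \circ x)'(\tau) ~=~ \ip{g}{x'(\tau)} \quad \mbox{for all } g \in G\big(x(\tau)\big).
\]
A function that has a conservative field is {\em path differentiable}.
}
\end{defn}

We use three facts from \cite{BP}. Any conservative field for $f$ equals $\{\nabla f\}$ almost everywhere. A function $f$ is path differentiable exactly when $\partial f$ is conservative. Path differentiable functions include the convex and concave functions, and are closed under sums and composition, and hence under medians.

The {\em essential gradient} $\eg h$ of a locally Lipschitz function $h$ is the smallest closed operator satisfying $\nabla h(x) \in \eg h(x)$ for almost all $x$. Equivalently, $v \in \eg h(x)$ when each neighborhood of $(x,v)$ contains $(x',\nabla h(x'))$ for a set of points $x'$ of positive measure. This operator is locally bounded and nonempty-valued, and $\conv \eg h = \partial h$ by \cite[Theorem 2.5.1]{Clarke}.

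\begin{defn}
{\rm
A {\em lift} of the pair $(f,G)$ is a locally Lipschitz function $F \colon \Rn \times \R \to \R$ such that
\[
F(x,0) = f(x) \quad \mbox{and} \quad \eg F(x,0) = G(x) \times \{0\} \qquad (x \in \Rn).
\]
}
\end{defn}
Every lift satisfies equation (\ref{main}).

\begin{thm}[Lifting] \label{lifting}
An operator $G$ is a conservative field for a locally Lipschitz function $f \colon \Rn \to \R$ if and only if the pair $(f,G)$ has a path differentiable lift. If $f$ and $G$ are semi-algebraic, or definable in some o-minimal structure, then the lift can be chosen likewise.
\end{thm}

\pf
The second assertion is part of Theorem \ref{limits} below. For the first, if $F$ is a path differentiable lift, then the chain rule for $\partial F$ along curves $(x(\cdot),0)$ shows that $G$ is conservative.

Conversely, let $G$ be conservative. Choose a sequence $(x_i,g_i)$ in $\gph G$, each tail of which is dense in $\gph G$. The closed balls $B_i \subset \R^{n+1}$ with centers $z_i = (x_i,2^{-i})$ and radii $\delta_i = 2^{-i-2}$ are disjoint. Regarding $f$ as a function of $z=(x,t)$, put
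\[
\theta_i(z) = \delta_i \big( \delta_i - |z-z_i| \big)^+, \qquad
\psi_i(z) = f(x_i) + \ip{g_i}{x-x_i},
\]
and define
\[
F ~=~ \med\{ f - \theta_i ,\, \psi_i ,\, f + \theta_i \} ~~\mbox{on } B_i, \qquad F = f ~~\mbox{elsewhere}.
\]
Then $F-f$ is a sum of functions with disjoint supports. Those whose supports meet a given bounded set share a Lipschitz constant, because $G$ is locally bounded. Hence $F$ is locally Lipschitz.

Almost everywhere in $B_i$, the gradient of $F$ either equals $(g_i,0)$ or lies within $\delta_i$ of $(\nabla f(x),0)$. Since $G$ is closed and contains $\nabla f$ almost everywhere, we obtain $\eg F(x,0) \subset G(x) \times \{0\}$. On the other hand, $F = \psi_i$ near $z_i$, so $(g_i,0) \in \eg F(z_i)$, and density gives the opposite inclusion. Thus $F$ is a lift.

It remains to check the chain rule for $\partial F$ along an absolutely continuous curve $(x(\cdot),t(\cdot))$. Off the hyperplane $t=0$, the function $F$ is locally a median of path differentiable functions, so the rule holds at almost all times when $t(\tau) \ne 0$. On the remaining set of times, the absolutely continuous functions $t(\cdot)$ and $F(x(\cdot),t(\cdot)) - f(x(\cdot))$ vanish, and hence so do their derivatives, almost everywhere. There the rule follows from equation (\ref{main}) and the chain rule for $G$.
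\finpf

Given a lift $F$, step sizes $\alpha_r$ and errors $\xi_r$, the recursions
\begin{align*}
x_{r+1} ~&\in~ x_r - \alpha_r \big( \conv G(x_r) + \xi_r \big), \\
(x_{r+1},0) ~&\in~ (x_r,0) - \alpha_r \big( \partial F(x_r,0) + (\xi_r,0) \big)
\end{align*}
are the same, and the objective values and critical points on the hyperplane also agree. Any theorem about Clarke subgradient sequences that holds for all locally Lipschitz semi-algebraic functions therefore holds for all semi-algebraic conservative fields. For instance, the stochastic subgradient theorem of \cite{DDKL} covers minibatch backpropagation, whose mean field is conservative. Likewise, the theorem of Lai and Song \cite{LS}, that bounded subgradient sequences with steps of order $1/r$ converge, extends to automatic differentiation of semi-algebraic programs.

\section{Characterizing gradient limits}
From now on we fix an o-minimal structure on the real field, such as the semi-algebraic sets, and call its definable sets and mappings {\em tame}. A family of functions is tame if it is tame jointly in the variable and in finitely many real parameters. We use the monotonicity, smooth cell decomposition, definable choice and triviality theorems \cite{vdD,vdDM}, along with the following standard facts.
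\begin{itemize}
\item[(T1)] Bounded tame curves have finite length and one-sided limits.
\item[(T2)] A continuous tame function on an open convex set is Lipschitz if its gradient is bounded on a dense open tame subset.
\item[(T3)] A tame function $H(x,s)$ that is continuous in $x$ for each real $s$ is jointly continuous away from finitely many values of $s$ \cite[Chapter 6, Section 2]{vdD}.
\item[(T4)] For any positive tame function $e(R,t)$ there is a positive tame function $\sigma$ such that, for each $R$, we have $\sigma(t) < e(R,t)$ for all small $t>0$ (``uniform bounds on growth'' \cite[Section 4]{vdDM}).
\end{itemize}
A tame locally Lipschitz function $h$ is smooth on a dense open tame set, and $\gph \eg h$ is the closure of the graph of $\nabla h$ over that set. Essential gradients of tame families therefore form tame families.

\begin{defn}
{\rm
An {\em approximation} of $f$ is a tame family $(h_s)_{0<s<1}$ of locally Lipschitz functions on $\Rn$ that converge pointwise to $f$ as $s \downarrow 0$ and that, on each ball, share a Lipschitz constant for all small $s$. Its {\em gradient limit} is the operator
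\[
x ~\mapsto~ \big\{ \lim_r v_r : v_r \in \eg h_{s_r}(x_r),~ x_r \to x,~ s_r \downarrow 0 \big\}.
\]
}
\end{defn}
The convergence to $f$ is then locally uniform. By the monotonicity theorem, the gradient limit $G$ satisfies
\begin{equation} \label{full}
\lim_{s \downarrow 0} \, \dist\big( (x,g) , \gph \eg h_s \big) ~=~ 0 \quad \mbox{for all } (x,g) \in \gph G.
\end{equation}

\begin{thm}[Tame conservative fields] \label{limits}
For a tame locally Lipschitz function $f \colon \Rn \to \R$ and a tame operator $G$, the following are equivalent.
\begin{itemize}
\item[{\rm (a)}] $G$ is a conservative field for $f$.
\item[{\rm (b)}] $G$ is the gradient limit of an approximation of $f$.
\item[{\rm (c)}] The pair $(f,G)$ has a tame lift.
\end{itemize}
\end{thm}

The implication (b) $\Rightarrow$ (a) is due to Schechtman \cite{Sch}, in a more general form. To prove the converse, we first parametrize the graph of $G$. Call a mapping $P(y,u)$, with $u$ and $P(y,u)$ in $\R^k$, {\em triangular} if each component $P_j$ depends only on $y$ and $u_1,\ldots,u_j$.

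\begin{lem}[Charts] \label{charts}
Let $G$ be a tame conservative field for a tame function $f$. Then $\Rn$ has a finite partition into tame sets $M$, called {\em charts}, of the following form. After permuting coordinates and writing $x = (y,z) \in \R^d \times \R^k$, the set $M$ is the graph of a smooth mapping $\zeta$ on an open set $D \subset \R^d$, and the function $f_0(y) = f(y,\zeta(y))$ is smooth. Moreover
\[
G\big(y,\zeta(y)\big) = \big\{ \gamma(y,p) : p \in K(y) \big\}, \quad \mbox{where} \quad
\gamma(y,p) = \big( \nabla f_0(y) - \zeta'(y)^T p \,,\, p \big),
\]
and $K(y) = \bigcup_i P^i\big(y,(0,1)^k\big)$ for finitely many smooth tame triangular mappings $P^i \colon D \times (0,1)^k \to \R^k$.
\end{lem}

\pf
By \cite[Theorem 4]{BP}, which is also the starting point of \cite{LT}, there is a tame stratification of $\Rn$ such that $f$ is smooth on each stratum $S$ and
\begin{equation} \label{normal}
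G(x) ~\subset~ \nabla_S f(x) + N_S(x) \qquad (x \in S).
\end{equation}
Here $\nabla_S f$ is the gradient along $S$ and $N_S$ is the normal space.

We partition an arbitrary tame set into charts by induction on its dimension. First split it into smooth cells, each lying in one stratum. Each cell is a graph as described, and (\ref{normal}) shows that every vector in $G(y,\zeta(y))$ has the form $\gamma(y,p)$. This defines bounded sets $K(y)$. Decompose the set $\{(y,p) : p \in K(y)\}$ into smooth cells. Over an open cell in $\R^d$, each of them is described, for $j=1,\ldots,k$, by a condition $\alpha_j < p_j < \beta_j$ or $\alpha_j = p_j = \beta_j$, with finite smooth functions $\alpha_j,\beta_j$ of $(y,p_1,\ldots,p_{j-1})$. The recursion $P_j = (1-u_j)\alpha_j + u_j \beta_j$ gives a triangular parametrization. The cells in $\R^d$ that are not open account for a set of lower dimension, to which the induction hypothesis applies.
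\finpf

On any chart we write $w = z - \zeta(y)$, so that $\gamma(y,p)$ is the gradient of the function $x \mapsto f_0(y) + \ip{p}{w}$. For small $\eta>0$, define compact sets
\[
D_\eta = \big\{ y \in D : |y| \le 1/\eta,~ \dist(y,\R^d \setminus D) \ge \eta \big\}, \qquad Q_\eta = [\eta,1-\eta]^k.
\]
Let $M_\eta$ be the part of $M$ over $D_\eta$. Let $\Gamma_\eta$ be the set of all pairs
\[
\Big( \big(y,\zeta(y)\big) ,\, \gamma\big(y,P^i(y,u)\big) \Big) \qquad (y \in D_\eta,~ u \in Q_\eta),
\]
taken over all charts and all $i$. The sets $\Gamma_\eta$ increase to $\gph G$ as $\eta \downarrow 0$. By compactness, given $\eps>0$, all small $\eta$ have the following property:
\begin{equation} \label{eta}
\mbox{each point of $\gph G$ over $\eps^{-1}B$ lies within $\eps/2$ of $\Gamma_\eta$.}
\end{equation}

We call a locally Lipschitz function $h$ an {\em $\eps$-model} of $(f,G)$ if
\begin{itemize}
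\item[(M1)] $|h-f| \le \eps$ on $\eps^{-1}B$;
\item[(M2)] each point of $\gph \eg h$ over $\eps^{-1}B$ lies within $\eps$ of $\gph G$;
\item[(M3)] each point of $\gph G$ over $\eps^{-1}B$ lies within $\eps$ of $\gph \eg h$.
\end{itemize}
If a single tame family contains an $\eps$-model for every $\eps$, then definable choice selects one tamely in $\eps$, and the result is an approximation of $f$ with gradient limit $G$.

\bigskip
\pfof{Theorem \ref{limits}}
(a) $\Rightarrow$ (b). Given $\eps$, choose $\eta < \eps/2$ satisfying (\ref{eta}). For each chart, and small $\delta,\mu>0$, define
\begin{align*}
\theta(x) ~&=~ \eta \big( \delta - \dist(x,M_\eta) \big)^+, \\
\psi(x) ~&=~ \max_{i,\; u \in Q_\eta} \Big\{ f_0(y) + \ip{P^i(y,u)}{w} - \frac{\mu}{2} |P^i(y,u)|^2 \Big\}.
\end{align*}
For small $\delta$, the closed $\delta$-neighborhoods of the sets $M_\eta$ are disjoint, and $y \in D_{\eta/2}$ throughout each. Put $h = \med\{f-\theta,\psi,f+\theta\}$ on these neighborhoods and $h=f$ elsewhere. This is a tame family of locally Lipschitz functions, with parameters $\eta,\delta,\mu$. We claim that $h$ is an $\eps$-model if we take first $\delta$ and then $\mu$ small enough.

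Property (M1) is clear. The function in braces has gradient
\begin{equation} \label{active}
\gamma(y,P^i) + \big( (\partial_y P^i)^T (w - \mu P^i) \,,\, 0 \big).
\end{equation}
Wherever $\psi$ is differentiable, its gradient is given by (\ref{active}) for a maximizing pair $(i,u)$. On the neighborhood of $M_\eta$, the point $(x,\nabla \psi(x))$ therefore lies within $O(\delta+\mu)$ of $\gph G$. Almost everywhere, $\nabla h$ either equals $\nabla \psi$ or lies within $\eta$ of $\nabla f$, so (M2) holds.

Finally, take $y \in D_\eta$ and $p \in P^i(y,Q_\eta)$, and consider the point $x = (y,\zeta(y)+\mu p)$. There the expression in braces, for any competing value $P$, is
\[
f_0(y) + \frac{\mu}{2}|p|^2 - \frac{\mu}{2}|P-p|^2.
\]
Every maximizing pair thus has $P=p$, and its gradient (\ref{active}) is exactly $\gamma(y,p)$. By compactness of $Q_\eta$, we get $\eg \psi(x) = \{\gamma(y,p)\}$. Furthermore $|\psi(x)-f(x)| = O(\mu)$ and $\theta(x) = \eta\delta - O(\mu)$, uniformly in $y$ and $p$, so $h=\psi$ near $x$. Each point of $\Gamma_\eta$ is therefore within $O(\mu)$ of $\gph \eg h$, and (M3) follows from (\ref{eta}).

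\medskip
(b) $\Rightarrow$ (c). We reparametrize the approximation, using an extremal curve as in Kurdyka's proof of the gradient inequality \cite{Kurdyka}. The function $H(x,s) = h_s(x)$ is smooth on a dense open tame set $\Omega$. For $R \ge 1$ and small $s$, let
\[
m_R(s) ~=~ \sup\big\{ |\partial_s H(x,s)| : |x|<R,~ (x,s) \in \Omega \big\}.
\]
Suppose that a tame curve $x(s)$ is feasible for these suprema, and put $c(s) = \big(x(s),H(x(s),s)\big)$. Wherever $x(\cdot)$ is differentiable and $h_s$ is $L$-Lipschitz on $RB$, the chain rule gives
\begin{equation} \label{curve}
\big| \partial_s H\big(x(s),s\big) \big| ~\le~ (1+L) \, |c'(s)|.
\end{equation}

We first show that $H$ is locally Lipschitz on $\Rn \times (0,s_0)$ for some $s_0>0$. If not, the points near which $H$ fails to be Lipschitz include the graph of a continuous curve over an open interval $J$. Shrinking $J$, we can suppose that this curve lies in an open ball of some radius $R$, that $H$ is continuous and bounded on $RB \times J$, by (T3), and that one constant $L$ serves for all $s \in J$. If $m_R$ were infinite on a subinterval $(a,b)$, we could choose $x(s)$ tamely to make the left side of (\ref{curve}) exceed $1/(s-a)$, contradicting (T1). So $m_R$ is bounded on some subinterval $J'$. By (T2), $H$ is Lipschitz on the interior of $RB \times J'$, which is a contradiction.

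Now choose $x_R(s)$, tamely in $(R,s)$, attaining at least half of the supremum $m_R(s)$. The corresponding curve $c_R(s)$ has a limit $c_R(0)$ as $s \downarrow 0$. Apply (T4) to
\[
e(R,t) ~=~ \sup\big\{ s < s_0 : |c_R - c_R(0)| \le t^2 \mbox{ on } (0,s) \big\}.
\]
We may suppose $\sigma(t) \le t$, so $\sigma$ is smooth and strictly increasing on some interval $(0,t_0]$, with values below $s_0$. For each $R$ we have $c_R(\sigma(t)) = c_R(0) + O(t^2)$. By the monotonicity theorem, the derivative of this curve tends to zero. Inequality (\ref{curve}) now yields
\begin{equation} \label{flat}
m_R\big(\sigma(t)\big) \, \sigma'(t) ~\to~ 0 \quad \mbox{as } t \downarrow 0, \quad \mbox{for each } R.
\end{equation}

Define $F(x,0)=f(x)$, and $F(x,t) = H\big(x,\sigma(\min\{|t|,t_0\})\big)$ for $t \ne 0$. This tame function is continuous, and it is locally Lipschitz by (\ref{flat}) and (T2). Property (\ref{flat}) and the definition of the gradient limit give $\eg F(x,0) \subset G(x) \times \{0\}$. Conversely, let $g \in G(x)$. By (\ref{full}), for all small $t>0$, any given neighborhood of $(x,g)$ contains $(x',\nabla_x F(x',t))$ for a set of points $x'$ of positive measure. Fubini's theorem and (\ref{flat}) then show $(g,0) \in \eg F(x,0)$.

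\medskip
(c) $\Rightarrow$ (a). Tame locally Lipschitz functions are path differentiable \cite{DDKL,BP}, so the first assertion of Theorem \ref{lifting} applies.
\finpf

One extra variable leaves only just enough room. Closing the graph of the derivative of a tame mapping on $\R^{n+1}$ adds a set of dimension at most $n$, and by (\ref{normal}) the graph of $G$ has dimension $n$. For vector-valued mappings the count fails. The zero mapping from $\R$ to $\R^3$ has a conservative Jacobian equal to the unit ball at the origin and to zero elsewhere, and the limiting partial derivatives of a tame mapping on $\R^2$, at one point, cannot cover its sphere of extreme points.

\section{Smoothing}
A {\em smoothing} of $f$ is an approximation consisting of smooth functions, and we call its gradient limit a {\em smooth limit} for $f$. Recall that a locally Lipschitz function $f$ is {\em Clarke regular} if every subgradient $v \in \partial f(x)$, at every point $x$, satisfies $f(x') \ge f(x) + \ip{v}{x'-x} + o(|x'-x|)$. Weakly convex functions are examples.

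\begin{thm}[Smooth limits] \label{smooth}
Consider a tame locally Lipschitz function $f \colon \Rn \to \R$ and a tame operator $G$.
\begin{itemize}
\item[{\rm (i)}] If $G$ is a smooth limit for $f$, then it is a conservative field for $f$ with connected values. If $f$ is also Clarke regular, then $G$ contains $\partial f$.
\item[{\rm (ii)}] If $G$ is a conservative field for $f$ with convex values, then it is a smooth limit.
\item[{\rm (iii)}] Suppose that the exponential function is tame. If $G$ is a conservative field for $f$ with connected values, and contains $\partial f$ or any other smooth limit, then it is a smooth limit.
\end{itemize}
\end{thm}

Call an $\eps$-model $h$ {\em tight} if (M2) holds with $\partial h$ in place of $\eg h$.

\begin{lem} \label{tight}
Let $G$ be a tame conservative field for a tame function $f$. If a single tame family contains a tight $\eps$-model for every $\eps$, then $G$ is a smooth limit.
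\end{lem}

\pf
Take a tight $\eps$-model $h$, with $\eps<1/2$. Composing it with the projection onto $\eps^{-1}B$ changes nothing inside that ball, and makes it bounded and $L$-Lipschitz for some $L$. The Lasry--Lions regularizations
\[
h^\mu(x) ~=~ \max_a \, \min_b \Big\{ h(b) + \frac{1}{2\mu}|b-a|^2 - \frac{1}{\mu}|a-x|^2 \Big\}
\]
are smooth and converge uniformly to $h$ as $\mu \downarrow 0$ \cite{LL}. They form a tame family. At the maximizer $a$, the optimality conditions show that $\nabla h^\mu(x) = 2(a-x)/\mu$ is a convex combination of vectors $(a-b)/\mu \in \partial h(b)$, where the points $b$ are minimizers. Hence, as in \cite{Benoist},
\[
\nabla h^\mu(x) ~\in~ \conv \partial h(x + 2L\mu B).
\]
Whenever $x_r \to x$ and $\mu_r \downarrow 0$, all cluster points of $\nabla h^{\mu_r}(x_r)$ therefore lie in $\partial h(x)$. So, for small $\mu$, the function $h^\mu$ satisfies (M1) and (M2) with $2\eps$ in place of $\eps$. Moreover $\nabla h^\mu \to \nabla h$ at each point near which $h$ is smooth, and by compactness (M3) also holds with $2\eps$. Definable choice now provides the smoothing.
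\finpf

\pfof{Theorem \ref{smooth}}
(i) Let $(h_s)$ be a smoothing with limit $G$. Theorem \ref{limits} shows that $G$ is conservative. Suppose that two disjoint open sets cover $G(x)$ and both meet it. For a small ball $V$ around $x$ and all small $s$, they also cover $\nabla h_s(V)$, and by (\ref{full}) both meet it. This is impossible, since $\nabla h_s(V)$ is connected.

If $f$ is regular and $v \in \partial f(x)$, then for any $\eps>0$ the function $f - \ip{v}{\cdot} + \eps|\cdot - x|$ has a strict local minimizer at $x$. Replacing $f$ by $h_s$ gives local minimizers $x_s \to x$, and these satisfy $|\nabla h_s(x_s) - v| \le \eps$. Thus $v \in G(x)$.

\medskip
(ii) Consider $\eps_r$-models $h_r$, where $\eps_r \downarrow 0$, along with points $x_r \to x$ and vectors $v_r \in \partial h_r(x_r)$. Each $v_r$ is a convex combination of $n+1$ vectors in $\eg h_r(x_r)$. These vectors are bounded and cluster only in the convex set $G(x)$, so the same is true of $v_r$. Hence, given $\eps$, every $\eps'$-model is a tight $\eps$-model once $\eps'$ is small. Lemma \ref{tight} therefore applies to the family constructed for Theorem \ref{limits}.

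\medskip
(iii) By part (ii), $\partial f$ is a smooth limit, so in either case some smoothing $(h_s)$ has its limit contained in $G$. We modify $h_s$ in a thin tube around each chart, so that its gradient sweeps out the values of $G$. The gradient will vary slowly on a logarithmic scale, a device familiar from John's work on rotation and strain \cite{John}. Triangularity allows us to use $k$ such scales at once.

\medskip \noindent
{\em Refining the charts.}
On any chart, $\nabla h_s(y,\zeta(y))$ converges as $s \downarrow 0$ to a vector $\gamma(y,q(y))$, with $q(y) \in K(y)$. Write $\bar u = (\frac12,\ldots,\frac12)$. We can arrange two further properties.
\begin{itemize}
\item The convergence is uniform on compact subsets of $D$.
\item There are continuous tame mappings $\pi^i \colon D \times [0,1] \to \R^k$ such that $\pi^i(y,\cdot)$ is a path in $K(y)$ from $q(y)$ to $P^i(y,\bar u)$.
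\end{itemize}
By the induction in Lemma \ref{charts}, it suffices to obtain them on finitely many disjoint open tame sets $D'$ that cover $D$ up to a set of lower dimension.

For the first property, consider the largest $s \le 1$ such that the error at $y$ is at most $\eps$ throughout $(0,s)$. This is a positive tame function of $(y,\eps)$. By cell decomposition it is continuous on sets of the form $\{y \in D',~ 0<\eps<\beta(y)\}$, with $\beta$ positive and continuous, and local uniformity on $D'$ follows. For the second, the triviality theorem identifies $\{(y,p) : y \in D',~ p \in K(y)\}$ with a product $D' \times K(y_0)$ in which the sections $q$ and $P^i(\cdot,\bar u)$ are constant. The connected tame set $K(y_0)$ contains tame paths between any two of its points.

\medskip \noindent
{\em Sweeping out the values.}
Fix $\eps$, and choose $\eta$ satisfying (\ref{eta}). Consider a chart with $k \ge 1$. Let $U_1$ be the piecewise linear function of $u_1$ with values $\frac12,\eta,1-\eta,\frac12$ at $0,\frac13,\frac23,1$, and let
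\[
U_j(u) ~=~ \tfrac12 + (1-2\eta)\big(u_j - \tfrac12\big) \min\{1,\,3u_1,\,3-3u_1\} \qquad (j \ge 2).
\]
The mapping $U$ is triangular, takes $[0,1]^k$ onto $Q_\eta$, and equals $\bar u$ when $u_1$ is $0$ or $1$. Concatenate, in the variable $u_1$, the three mappings
\[
\pi^i(y,u_1), \qquad P^i\big(y,U(u)\big), \qquad \pi^i(y,1-u_1),
\]
for each $i$ in turn. We obtain a continuous triangular mapping $\Phi \colon D \times [0,1]^k \to \R^k$ that equals $q(y)$ when $u_1=0$ and satisfies
\begin{equation} \label{sweep}
\bigcup_i P^i(y,Q_\eta) ~\subset~ \Phi\big(y,[0,1]^k\big) ~\subset~ K(y).
\end{equation}
On the compact set $X = D_{\eta/2} \times [0,1]^k$, define $\Psi_j(y,u)$ to be
\[
\min\{1,Nu_1\} \cdot \min_{(y',u') \in X} \Big\{ \Phi_j(y',u') - q_j(y') + N|y-y'| + N \sum_{l \le j} |u_l - u'_l| \Big\}.
\]
The mapping $\Psi$ is Lipschitz and triangular, vanishes when $u_1=0$, and converges uniformly to $\Phi - q$ as $N \to \infty$. Fix $N$ large and $s$ small, so that $h_s$ satisfies (M1) and (M2) with $\eps/2$ in place of $\eps$, and so that on every chart
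\begin{equation} \label{close}
\big| \gamma(y,q+\Psi) - \gamma(y,\Phi) \big| \le \frac{\eps}{8}
\quad \mbox{and} \quad
\big| \nabla h_s(y,\zeta(y)) - \gamma(y,q) \big| \le \frac{\eps}{8}
\quad \mbox{on } X.
\end{equation}
On charts with $k=0$ only the second inequality is needed.

\medskip \noindent
{\em The slow variables.}
For small $\delta>0$, put $\kappa = \delta \exp(-k/\delta)$. On the tube $T = \{x : y \in D_{\eta/2},~ |w| \le \delta\}$, define
\begin{align*}
\rho_j ~&=~ \big( \kappa^2 + w_j^2 + \cdots + w_k^2 \big)^{1/2} && (1 \le j \le k), \\
u_1(x) ~&=~ \big( 1 - \tfrac{4}{\eta} \dist(y,D_\eta) \big)^+ \cdot \med\big\{ 0,\, \delta \log(\delta/\rho_1) ,\, 1 \big\}, \\
u_j(x) ~&=~ \min\big\{ 1 ,\, \delta \log(\rho_{j-1}/\rho_j) \big\} && (2 \le j \le k).
\end{align*}
For small $\delta$ the tubes are disjoint from each other, and from the sets $M_\eta$ of the charts with $k=0$. Let
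\[
h(x) ~=~ h_s(x) + \big\langle \Psi\big(y,u(x)\big) , w \big\rangle
\]
on each tube, and $h = h_s$ elsewhere. Since $u_1$ vanishes near the boundary of $T$, the function $h$ is locally Lipschitz. Since the logarithm is tame, these functions form a tame family, with parameters $\eta,N,s,\delta$.

Let $C$ denote constants independent of $\delta$. We have $2\delta \ge \rho_1 \ge \cdots \ge \rho_k$ and $|\nabla \rho_j| \le C$. Near any interior point $x$ of $T$, the variables $y,u_1,\ldots,u_j$ therefore have Lipschitz constants at most $C\delta/\rho_j(x)$. By triangularity, the same holds for $\Psi_j(y,u(x))$. Almost everywhere in $T$,
\[
\nabla h(x) ~=~ \nabla h_s(x) - \gamma(y,q) + \gamma(y,q+\Psi) + \sum_j w_j \nabla \big[ \Psi_j\big(y,u(x)\big) \big],
\]
and since $|w_j| \le \rho_j$, the last sum has norm at most $C\delta$. Using (\ref{close}) and the continuity of $\nabla h_s$, for small $\delta$ we obtain
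\begin{equation} \label{track}
\big| v - \gamma\big( y , \Phi(y,u(x)) \big) \big| ~\le~ \frac{\eps}{3}
\end{equation}
for $v = \nabla h(x)$, almost everywhere in $T$. The second vector depends continuously on $x$, so (\ref{track}) holds for all $v \in \partial h(x)$ at all interior points of $T$. That vector lies in $G(y,\zeta(y))$, by (\ref{sweep}). Near all other points $h=h_s$. Thus $h$ satisfies the tight form of (M2). It satisfies (M1) because $|h-h_s| \le C\delta$.

Finally, take any $y \in D_\eta$ and $u \in [0,1]^k$. The numbers
\[
\delta \exp\big( -(u_1+\cdots+u_j)/\delta \big) \qquad (1 \le j \le k)
\]
are nonincreasing and lie in $[\kappa,\delta]$, so they are the values of $\rho_1,\ldots,\rho_k$ at some point $x \in T$ over $y$. At that point $u(x)=u$. By (\ref{sweep}) and (\ref{track}), or by (\ref{close}) when $k=0$, each point of $\Gamma_\eta$ lies within $\eps/2$ of $\gph \eg h$. Property (M3) follows from (\ref{eta}), and Lemma \ref{tight} completes the proof.
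\finpf

The logarithm in this construction cannot be avoided.

\begin{thm}[Dichotomy]
For each $n \ge 2$, the following properties of an o-minimal structure are equivalent.
\begin{itemize}
\item[{\rm (a)}] The exponential function is tame.
\item[{\rm (b)}] For every tame Clarke regular function $f$ on $\Rn$, the smooth limits are exactly the tame conservative fields for $f$ that have connected values and contain $\partial f$.
\end{itemize}
\end{thm}

\pf
Theorem \ref{smooth} shows that (a) implies (b). If (a) fails, then the structure is polynomially bounded \cite{Miller}. In that case, for any positive tame function $\ell(c,s)$, there is a finite set of exponents such that each $\ell(c,\cdot)$ is asymptotic, as $s \downarrow 0$, to a positive multiple of $s^\alpha$ for one of those exponents $\alpha$ (``piecewise uniform asymptotics'' \cite[Section 4]{vdDM}).

Let $e$ be a unit vector and $f = \ip{e}{\cdot}$. Define $G(0)$ to be the unit sphere, and $G(x) = \{e\}$ for $x \ne 0$. This is a semi-algebraic conservative field for $f$, with connected values, containing $\partial f$. Suppose it were the limit of a smoothing $(h_s)$. Then $|\nabla h_s|$ differs from $1$ on $B$ by at most some $\eps_s \to 0$, and there is a tame curve $x_s \to 0$ with $\nabla h_s(x_s) \to -e$.

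We first show that $h_s$ is nearly affine at every small scale around $x_s$. For $0<\rho \le \frac12$ and small $s$, follow the continuous vector field $\nabla h_s/|\nabla h_s|$ from $x_s$, forward and backward, for time $\rho$. This gives vectors $a,b \in \rho B$ with
\[
h_s(x_s+a) - h_s(x_s) \ge (1-\eps_s)\rho, \qquad h_s(x_s) - h_s(x_s-b) \ge (1-\eps_s)\rho.
\]
For $|z| \le \rho$, put $E(z) = 3\eps_s\rho + |z|^2/(2\rho)$. The function $h_s$ is $(1+\eps_s)$-Lipschitz on $B$, and
\[
|a-z| ~\le~ \frac{\rho^2 + |a-z|^2}{2\rho} ~\le~ \rho - \frac{\ip{a}{z}}{\rho} + \frac{|z|^2}{2\rho},
\]
with a similar bound for $|b+z|$. Hence
\[
\frac{\ip{a}{z}}{\rho} - E(z) ~\le~ h_s(x_s+z) - h_s(x_s) ~\le~ \frac{\ip{b}{z}}{\rho} + E(z).
\]
The same inequalities at $-z$ give $\ip{b-a}{z} \le 2\rho E(z)$. The difference quotients $\Delta_s(\ell) = \big(h_s(x_s+\ell e) - h_s(x_s)\big)/\ell$ therefore satisfy
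\begin{equation} \label{affine}
\Big| \Delta_s(\ell) - \frac{\ip{a}{e}}{\rho} \Big| ~\le~ \frac{9\eps_s\rho}{\ell} + \frac{3\ell}{2\rho} \qquad (0<\ell \le \rho).
\end{equation}

As $s \downarrow 0$ we have $\Delta_s(0+) \to -1$, while $\Delta_s(\ell) \to 1$ for each fixed $\ell$. For each level $c \in (-1,1)$ and all small $s$, the equation $\Delta_s(\ell)=c$ thus has a smallest positive solution $\ell(c,s)$, which tends to zero with $s$. Some two distinct levels $c$ and $c'$ share an exponent, so the ratio $\ell(c,s)/\ell(c',s)$ has a finite positive limit. Fix $N \ge 1$, and apply (\ref{affine}) to both solutions, with $\rho = N \max\{\ell(c,s),\ell(c',s)\}$. Letting $s \downarrow 0$ gives $|c-c'| \le 3/N$. Since $N$ is arbitrary, this is a contradiction.
\finpf

For irregular $f$, Theorem \ref{smooth} still describes the spurious gradients completely when the exponential function is tame. If $G$ is a smooth limit, then $G \cup \partial f$ is conservative, and its values are connected because $G$ and $\partial f$ both contain $\eg f$. The operators $G \setminus \partial f$ produced by smoothing are therefore exactly those produced by tame conservative fields that contain $\partial f$ and have connected values. We leave two questions open: which Clarke subgradients of an irregular function a smoothing can omit (it can omit some \cite{Warga,CR}), and which nonconvex-valued fields are limits of semi-algebraic smoothings.

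\end{document}
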